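# A One-Lemma Convergence Proof for PipeGCN: Stale Gradients as a Lipschitz Function of Recent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

PipeGCN (Wan et al., 2022) trains a Graph Convolutional Network (GCN) on a partitioned graph and hides communication by using boundary features and feature gradients that are one iteration old. Its $\mathcal O(T^{-2/3})$ convergence rate was proved through eleven auxiliary statements, which track the size, the change, and the error of every intermediate matrix. We give a self-contained proof with one lemma and one corollary. The lemma says that the PipeGCN update is a Lipschitz function of the last few weight vectors, and that it equals the true gradient when these vectors coincide. A classical descent argument then recovers the theorem with its original assumptions, learning rate, iteration count, and constant. The same argument covers the zero initialization of the communication buffers and yields the faster rate $\mathcal O(T^{-1})$ at a fixed learning rate. All rates concern the squared gradient norm, as in the original proof. We show that the printed statement, which omits the square, is false.

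## 1 Introduction

Graph Convolutional Networks (Kipf & Welling, 2017) update each node from the features of its neighbors. When the graph is split across accelerators, every layer must therefore exchange boundary features in the forward pass and their gradients in the backward pass. PipeGCN (Wan et al., 2022) overlaps this exchange with computation by consuming each message one iteration late.

The resulting update mixes fresh and stale values in every layer, so it need not be the gradient of the loss at any point. Wan et al. handle this by following the staleness through the network one matrix at a time. This takes several pages of recurrences and ends with a rate below that of ordinary gradient descent.

In this work, we show that the intermediate matrices need not be estimated individually. Our contributions are as follows:

- We observe that the update of an $L$-layer PipeGCN is *one fixed Lipschitz function of the last $2L-1$ iterates*, which reduces to backpropagation when they are equal. This gives both the smoothness of the loss and the bound on the staleness error.
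- We deduce the convergence theorem of Wan et al. for *every* positive value of its constant $E$, and in particular for their explicit value. Their normalization $B_PB_WC_\sigma\le\frac12$ is not needed.
- With no additional argument, we obtain *the $\mathcal O(T^{-1})$ rate of training without staleness*.

## 2 Background and Related Works

**GCNs with Stale Values.** Chen et al. (2018) show, layer by layer, that historical activations are accurate when the recent weights are close to one another. Our lemma builds on that idea. Wan et al. (2022), the closest work, treat stale features and stale feature gradients together, and import the smoothness of the loss from Cong et al. (2021). IGLU (Narayanan et al., 2022) also reaches $\mathcal O(T^{-2/3})$, by bounding the gradient bias of lazy updates. Later schemes with convergence analyses include LMC (Shi et al., 2023), SAT (Bai et al., 2023), and SNI-GNN (Yu et al., 2026). These concern other algorithms, and we know of no earlier simplification of the PipeGCN proof.

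**Delayed Gradient Methods.** In asynchronous optimization, a true gradient is evaluated at outdated parameters. It is classical to bound the resulting error by the recent step lengths and to absorb it into the decrease of the objective (Bertsekas & Tsitsiklis, 1989, Sec. 7.5; see also Lian et al., 2015; Koloskova et al., 2022). *Our descent step is that argument*, written out in full. Ilin & Richtárik (2026) likewise model PipeDream by gradients at stale parameter vectors. PipeGCN is not of this form, since a single layer's weights enter one update in several versions. Our lemma is what makes the classical argument apply.

*Table 1: Differences between the two proofs.*

| | Wan et al. (2022) | **This work** |
|---|---|---|
| Auxiliary statements | 7 lemmas, 4 corollaries | 1 lemma, 1 corollary |
| Smoothness of the loss | Cited | Follows from the lemma |
| Initial buffers | Not analyzed | Arbitrary |
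| Rate | $\mathcal O(T^{-2/3})$ | The same theorem, and $\mathcal O(T^{-1})$ |

## 3 The Proposed Analysis

**Overview.** We first locate the two sources of length in the existing proof, then describe the observation that removes both, and finally state the guarantee. Below, $\theta_t$ is the parameter vector at iteration $t$, $\mathcal L$ is the full-graph loss with minimizer $\theta^*$, and PipeGCN performs $\theta_{t+1}=\theta_t-\eta g_t$.

### 3.1 Bottlenecks in the Existing Proof

**Repeated perturbation estimates.** The existing proof compares the stale computation at two consecutive iterations, then compares the stale computation with the exact one, and finally cites a comparison of two exact computations. All three are instances of the Lipschitz continuity of one map.

**Worst-case step lengths.** Each step is bounded by $\eta$ times the largest possible gradient. This leaves an error term $\eta^2E^2$, whose constant must be computed and whose presence causes the exponent $2/3$.

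### 3.2 The Update as a Function of Recent Weights

A PipeGCN computation looks back one iteration only when it passes from one layer to the next. Since there are finitely many layers, unrolling gives
$$g_t=\Phi(\theta_t,\dots,\theta_{t-2L+2})\quad(t\ge 2L),\qquad \Phi(\theta,\dots,\theta)=\nabla\mathcal L(\theta).$$
The map $\Phi$ is Lipschitz on bounded sets, because every operation in it is. The staleness error is thus controlled by the steps *actually taken*, and for small $\eta$ those steps decrease the loss by enough to pay for it.

### 3.3 The Convergence Guarantee

**Theorem 3.1** (Convergence of PipeGCN, informal version). *Let $\Delta=\mathcal L(\theta_1)-\mathcal L(\theta^*)$. For every $E>0$ and every sufficiently small $\varepsilon>0$, the choices $\eta=\sqrt\varepsilon/E$ and $T\ge\Delta E\varepsilon^{-3/2}$ give*
$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2\le3\varepsilon .$$
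*If $E$ is large enough, this holds for all $\varepsilon>0$. Moreover, every sufficiently small fixed $\eta$ makes the left side at most $3\Delta/(\eta T)$ for all $T$.*

**Appendix A contains the formal statement and the entire proof.** The other two appendices only compare this statement with the original one, on two points.

First, Wan et al. also take $\varepsilon$ small: their proof requires $\eta\le1/L_f$, where $L_f$ is the smoothness constant of $\mathcal L$. Appendix B checks that, under the conditions used to derive their explicit $E$, our argument loses none of that range.

Second, their proof bounds the average of $\|\nabla\mathcal L\|^2$, but the square is missing from its last line and from the theorem. Appendix C shows that it must be restored.

## 4 Conclusion

We have reduced the convergence of PipeGCN to one structural fact: its update is a Lipschitz function of finitely many recent iterates and agrees with the gradient when they coincide. Together with the classical argument for delayed gradients, this replaces the layerwise error analysis and improves the rate to $\mathcal O(T^{-1})$.

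## A Convergence Proof

We write the update as a function of recent weights, use this to bound the total gradient error, and absorb that error in the descent inequality.

### A.1 Notations and Assumptions

Norms are Euclidean for vectors and Frobenius for matrices, and $\circ$ is the entrywise product. Let $X$ be the feature matrix, and split the propagation matrix as $P=P_{in}+P_{bd}$ into its intra-partition and inter-partition parts. For $\theta=\mathrm{vec}[W^{(1)},\dots,W^{(L)}]$, the exact network is
$$H^{(0)}=X,\qquad H^{(\ell)}=\sigma(PH^{(\ell-1)}W^{(\ell)}),\qquad \mathcal L(\theta)=\mathrm{Loss}(H^{(L)}).$$

At iteration $t\ge1$, PipeGCN sets $H_t^{(0)}=X$ and runs the forward pass
$$A_t^{(\ell)}=P_{in}H_t^{(\ell-1)}+P_{bd}H_{t-1}^{(\ell-1)},\qquad Z_t^{(\ell)}=A_t^{(\ell)}W_t^{(\ell)},\qquad H_t^{(\ell)}=\sigma(Z_t^{(\ell)}).\tag{1}$$
It then sets $J_t^{(L)}=\nabla\mathrm{Loss}(H_t^{(L)})$ and runs the backward pass
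$$\begin{aligned}
M_t^{(\ell)}&=J_t^{(\ell)}\circ\sigma'(Z_t^{(\ell)}), & G_t^{(\ell)}&=[A_t^{(\ell)}]^\top M_t^{(\ell)},\\
N_t^{(\ell)}&=M_t^{(\ell)}[W_t^{(\ell)}]^\top, & J_t^{(\ell-1)}&=P_{in}^\top N_t^{(\ell)}+P_{bd}^\top N_{t-1}^{(\ell)}\quad(\ell\ge2).
\end{aligned}\tag{2}$$
Finally, $\theta_{t+1}=\theta_t-\eta g_t$ with $g_t=\mathrm{vec}[G_t^{(1)},\dots,G_t^{(L)}]$. The initial buffers $H_0^{(\ell)}$ and $N_0^{(\ell)}$ are arbitrary fixed matrices. Algorithm 1 of Wan et al. sets them to zero.

We use the three assumptions of Wan et al.

**Assumption A.1.** $\mathrm{Loss}$ is $C_{\rm loss}$-Lipschitz and $\nabla\mathrm{Loss}$ is $L_{\rm loss}$-Lipschitz.

**Assumption A.2.** The entrywise activation $\sigma$ is $C_\sigma$-Lipschitz and $\sigma'$ is $L_\sigma$-Lipschitz.

**Assumption A.3.** $\|P\|\le B_P$, $\|X\|\le B_X$, and all iterates lie in the compact convex set $\Theta=\{\theta:\|W^{(\ell)}\|\le B_W\text{ for all }\ell\}$.

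Wan et al. state the first assumption for each node. It passes to an average over nodes with the same constants, and to a sum with larger ones.

Put $D=2L-2$, $\delta_t=g_t-\nabla\mathcal L(\theta_t)$, and $\Gamma=\max_\Theta\|\nabla\mathcal L\|$. Let $\Delta=\mathcal L(\theta_1)-\mathcal L(\theta^*)$, where $\theta^*$ minimizes $\mathcal L$, either globally or over $\Theta$. We take $\Delta>0$, since otherwise the original theorem prescribes no iterations.

### A.2 Bounded Gradient Error

**Lemma A.1.** *There are a map $\Phi$ on $\Theta^{D+1}$ and a constant $K>0$, both independent of $\eta$ and $t$, such that:*

*(a) $g_t=\Phi(\theta_t,\dots,\theta_{t-D})$ for all $t\ge2L$;*

*(b) $\Phi(\theta,\dots,\theta)=\nabla\mathcal L(\theta)$;*

*(c) $\|\Phi(u_0,\dots,u_D)-\Phi(v_0,\dots,v_D)\|\le K\max_j\|u_j-v_j\|$.*

*In particular, by (b) and (c), $\nabla\mathcal L$ is $K$-Lipschitz on $\Theta$.*

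*Proof.* (a) Substitute (1) and (2) into themselves. For $t>1$ we have $A_t^{(1)}=PX$, and each passage to an adjacent layer reaches back one more iteration. By induction up the layers, $A_t^{(\ell)},Z_t^{(\ell)},H_t^{(\ell)}$ are therefore given, for all $t>\ell$, by fixed formulas in the last $\ell$ iterates. By induction down the layers, $J_t^{(\ell)},M_t^{(\ell)},N_t^{(\ell)},G_t^{(\ell)}$ are given, for all $t>2L-\ell$, by fixed formulas in the last $2L-\ell$ iterates. Let $\Phi$ be the resulting formula for $g_t$.

(b) When all arguments equal $\theta$, the two operands of each aggregation are the same formula evaluated at the same weights, so they are equal. As $P_{in}+P_{bd}=P$, (1) becomes the exact forward pass and (2) becomes the chain rule for $\mathcal L$.

(c) The formula $\Phi$ is a finite composition of linear maps, bilinear maps, $\sigma$, $\sigma'$, and $\nabla\mathrm{Loss}$. Each of these is Lipschitz on bounded sets, and hence sends bounded sets to bounded sets. Their composition is therefore Lipschitz on the bounded set $\Theta^{D+1}$. ∎

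**Corollary A.2.** *There is a constant $S\ge0$, independent of $\eta$ and $T$, such that*
$$\sum_{t=1}^T\|\delta_t\|^2\le S+(DK\eta)^2\sum_{t=1}^T\|g_t\|^2 .$$

*Proof.* By (1) and (2), $\sum_{t=1}^{2L-1}\|\delta_t\|^2$ is a continuous function of $(\theta_1,\dots,\theta_{2L-1})$ that does not involve $\eta$. Let $S$ be its maximum on $\Theta^{2L-1}$. For $t\ge2L$, Lemma A.1 gives
$$\|\delta_t\|=\|\Phi(\theta_t,\dots,\theta_{t-D})-\Phi(\theta_t,\dots,\theta_t)\|\le K\eta\sum_{j=1}^D\|g_{t-j}\|.$$
By Cauchy–Schwarz, $\|\delta_t\|^2\le DK^2\eta^2\sum_{j=1}^D\|g_{t-j}\|^2$. On summing over $2L\le t\le T$, each $\|g_s\|^2$ appears at most $D$ times. ∎

### A.3 Proof of the Main Theorem

Let $\eta_0>0$ be the largest $\eta$ that satisfies
$$K\eta+(DK\eta)^2\le1\qquad\text{and}\qquad \eta S\le\Delta.\tag{3}$$

**Theorem A.3** (Convergence of PipeGCN, formal). *Under Assumptions A.1–A.3, for every $0<\eta\le\eta_0$ and every $T\ge1$,*
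$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2\le\frac{3\Delta}{\eta T}.\tag{4}$$
*Consequently, for every $E>0$ and $0<\varepsilon\le(E\eta_0)^2$, the learning rate $\eta=\sqrt\varepsilon/E$ and any integer $T\ge\Delta E\varepsilon^{-3/2}$ give*
$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2\le3\varepsilon.\tag{5}$$
*If $E\ge\Gamma/\eta_0$, then (5) holds for every $\varepsilon>0$.*

*Proof.* Since $\nabla\mathcal L$ is $K$-Lipschitz on the convex set $\Theta$,
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\langle\nabla\mathcal L(\theta_t),g_t\rangle+\frac{K\eta^2}{2}\|g_t\|^2.$$
Insert $2\langle\nabla\mathcal L(\theta_t),g_t\rangle=\|\nabla\mathcal L(\theta_t)\|^2+\|g_t\|^2-\|\delta_t\|^2$ and sum over $t$. Corollary A.2 and (3) then give
$$\begin{aligned}
\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|^2
&\le\frac{2\Delta}{\eta}+\sum_{t=1}^T\|\delta_t\|^2-(1-K\eta)\sum_{t=1}^T\|g_t\|^2\\
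&\le\frac{2\Delta}{\eta}+S-\big(1-K\eta-(DK\eta)^2\big)\sum_{t=1}^T\|g_t\|^2\ \le\ \frac{3\Delta}{\eta}.
\end{aligned}$$
This is (4). The stated choices satisfy $\eta\le\eta_0$ and $\eta T\ge\Delta/\varepsilon$, so (5) follows. Finally, if $E\ge\Gamma/\eta_0$ and $\varepsilon>(E\eta_0)^2$, then every term in the average is at most $\Gamma^2<\varepsilon$. ∎

## B Range of Accuracies for the Original Constant

Theorem A.3 applies in particular to the explicit constant of Wan et al.,
$$E_0=\tfrac18LB_P^3B_X^2C_{\rm loss}C_\sigma Q,\qquad Q=3B_XC_\sigma^2L_{\rm loss}+6B_XC_{\rm loss}L_\sigma+10C_{\rm loss}C_\sigma^2 .$$
Their computation of $E_0$ uses more than Assumptions A.1–A.3. It assumes $\rho:=B_PB_WC_\sigma\le\frac12$, and it tacitly uses:

- $\sigma(0)=0$;
- $\|P_{in}U+P_{bd}V\|\le B_P\max(\|U\|,\|V\|)$, and likewise for the transposes;
- no start-up error, which we take to mean that the buffers hold the exact values at $\theta_1$.

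**Proposition B.1.** *Under these conditions, (5) holds with $E=E_0$ for every $\varepsilon>0$ if $L\ge2$, and whenever $\eta\le1/L_f$ if $L=1$.*

*Proof.* Extend the run to $t\le0$ by $\theta_t=\theta_1$, with exact intermediate values. Then (1) and (2) hold at all times, so Lemma A.1(a) holds for all $t\ge1$. The added steps have length zero, so Corollary A.2 holds with $S=0$. If $L=1$, then $D=0$ and $\Phi=\nabla\mathcal L$, and (3) reads $\eta\le1/L_f$.

Let $L\ge2$. Say that a formula has *type* $(b,k)$ if its norm is at most $b$ and it is $bk$-Lipschitz in the sense of Lemma A.1(c). For $\sigma'(Z^{(\ell)})$ we use the largest absolute entry as the norm. A product multiplies the $b$'s and adds the $k$'s. Aggregation and $\sigma$ keep $k$ and multiply $b$ by $B_P$ and $C_\sigma$, respectively.

The input has type $(B_X,0)$ and each weight matrix has type $(B_W,1/B_W)$. Hence $Z^{(\ell)}$ is $z_\ell$-Lipschitz with $z_\ell=\ell\rho^{\ell-1}B_PB_X$. It follows that $\sigma'(Z^{(\ell)})$ has type $(C_\sigma,L_\sigma z_\ell/C_\sigma)$ and $J^{(L)}$ has type $(C_{\rm loss},L_{\rm loss}C_\sigma z_L/C_{\rm loss})$. By (2), every $G^{(\ell)}$ has type
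$$b=\rho^{L-1}B_PB_XC_\sigma C_{\rm loss},\qquad k=\frac{L_{\rm loss}C_\sigma z_L}{C_{\rm loss}}+\frac{L_\sigma}{C_\sigma}\sum_{j=1}^Lz_j+\frac{L-1}{B_W}.$$

The bounds $L\rho^{2L-2}\le\frac12$, $\ \rho^{L-1}\sum_{j=1}^Lj\rho^{j-1}\le1$, and $(L-1)\rho^{L-2}\le1$ give $bk\le B_P^2B_XQ/6$, term by term. Taking $K=\sqrt L\,bk$ and using $\Gamma\le\sqrt L\,b$, we obtain $K\Gamma\le\frac43\,2^{1-L}E_0$.

If $\Gamma^2\le3\varepsilon$, then (5) is trivial. Otherwise $\eta<\Gamma/(\sqrt3E_0)$, so $K\eta\le\frac{4}{3\sqrt3}2^{1-L}$. Since $2^{1-L}D\le1$,
$$K\eta+(DK\eta)^2\le\frac{2}{3\sqrt3}+\frac{16}{27}<1 .$$
Thus (3) holds and Theorem A.3 applies. ∎

Under Assumptions A.1–A.3 alone, some restriction on $\varepsilon$ is unavoidable for $E_0$. Take one node, two scalar layers, $X=0$, $\sigma(z)=z+1$, $B_W=\frac12$, and the Huber loss that equals $(h-1)^2/2$ for $|h-1|\le1$. From $\theta_1=(0,\frac12)$, the step $\eta=2$ flips the sign of the second weight forever, so $\|\nabla\mathcal L(\theta_t)\|^2=\frac14$ for all $t$. This step corresponds to $\varepsilon=4E_0^2$, and $3\varepsilon<\frac14$ when $B_X$ is small.

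## C Necessity of the Squared Norm

**Proposition C.1.** *There is an instance satisfying Assumptions A.1–A.3 such that, for every $E>0$, the choices $\eta=\sqrt\varepsilon/E$ and $T=\lceil\Delta E\varepsilon^{-3/2}\rceil$ give*
$$\frac1{\varepsilon}\cdot\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\theta_t)\|\longrightarrow\infty\qquad(\varepsilon\to0).$$
*Thus the unsquared average is not $\mathcal O(\varepsilon)$.*

*Proof.* Take one node, $P=X=1$, $L=1$, $\sigma(z)=z$, and $W\in\mathbb R^{1\times2}$. PipeGCN is then gradient descent on $f=\mathrm{Loss}$. We use the "Mexican hat" of Absil et al. (2005). In polar coordinates $(r,\varphi)$, it is $f=0$ for $r\ge1$ and
$$f=e^{-u}\big(1-a\sin(\varphi-u)\big),\qquad u=\frac1{1-r^2},\qquad a=\frac{(ru')^2}{1+(ru')^2}\qquad\text{for } r<1 .$$
This function is nonnegative, compactly supported, and $C^2$ (near the origin, $a$ is $r^4$ times a smooth function). For $\eta\le1$ the iterates stay within radius $1+\sup\|\nabla f\|$ when started in the unit disc. So the assumptions hold.

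On the spiral $\varphi=u(r)$, the gradient flow satisfies
$$\dot r=u'(1-a)e^{-u}>0,\qquad \dot\varphi=ae^{-u}/r^2=u'\dot r .$$
Let $\theta_1$ be the point of the spiral with $r=\frac12$. The flow from $\theta_1$ follows the spiral toward the unit circle and therefore has infinite length.

Gradient descent is Euler's method for this flow, so it converges to the flow uniformly on each bounded time interval as $\eta\to0$. Since $\eta T\sim\Delta/\varepsilon\to\infty$, the lower limit of $\eta\sum_{t\le T}\|\nabla f(\theta_t)\|$ is at least the length of the flow over any bounded interval, and hence is infinite. Dividing by $\varepsilon\eta T\to\Delta>0$ proves the claim. ∎
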